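# Exact Asymptotics and Root-T Inference for Subspace Estimates of Over-Differenced Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-differencing produces zeros of the spectral density. For such processes the canonical variate analysis (CVA) subspace estimator is known to be consistent if its lag length $p$ grows more slowly than $T^{1/5}$, with a sampling error bound of order $(p^5\log T/T)^{1/2}$.

This paper derives an almost sure expansion of the same estimator for all $p\to\infty$ with $p=o(T/\log^3T)$. Spectral zeros may have any location and multiplicity, and the future horizon may grow as fast as $p$. The error consists of an asymptotically normal term of order $T^{-1/2}$ and two explicit biases of orders $1/p$ and $p/T$.

It follows that CVA is $\sqrt T$-consistent for $p$ of order $\sqrt T$. A fixed combination of three CVA estimates removes both biases. With a growing future horizon, it attains the Gaussian information bound of the model in which the spectral zeros are known.

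## 1. Introduction

Canonical variate analysis (Larimore, 1983) uses a few regressions and one singular value decomposition to estimate the innovation form

$$y_t=Cx_t+\varepsilon_t,\qquad x_{t+1}=Ax_t+B\varepsilon_t \tag{1}$$

from observations $y_1,\dots,y_T\in\mathbb R^s$. The state dimension $n$ is taken as given.

The theory of the method depends on $\underline A=A-BC$. If $\underline A$ is stable, the estimates are asymptotically normal (Bauer, Deistler and Scherrer, 1999) with an explicit variance (Bauer and Ljung, 2002). For growing horizons they are equivalent to Gaussian pseudo maximum likelihood estimates (Bauer, 2005). The finite sample bounds of Tsiamis and Pappas (2019) and He et al. (2025) also require a stable $\underline A$.

Eigenvalues of $\underline A$ on the unit circle correspond to spectral zeros. They arise, for instance, when a cointegrated series is differenced or when a seasonal difference is taken unnecessarily. Likelihood methods are irregular in this case (Pötscher, 1991; Davis and Song, 2011).

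For CVA, the closest earlier result is Theorem 1 of Bauer (2025), which builds on Poskitt (2007). Write $\theta=(A,B,C)$, let $\hat\theta$ be the estimate based on $p$ lags, and let $\theta_p$ be its population counterpart. For simple zeros at frequency zero, a fixed future horizon, and $p\to\infty$ with $p=o(T^\delta)$, $\delta<1/5$, that theorem states

$$\|\hat\theta-\theta_p\|=O\big(\sqrt{p^5\log T/T}\big)\ \text{ a.s.},\qquad \theta_p\to\theta. \tag{2}$$

Examples in that paper indicate a bias of order $1/p$, which exceeds $T^{-1/2}$ throughout the permitted range. The limit distribution for growing $p$ is left open.

The present paper replaces (2) by an expansion with explicit leading terms, under the same noise assumptions. The expansion determines the exact rate of the unmodified algorithm and its limit distribution. It also shows that standard $\sqrt T$ inference remains available after over-differencing.

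## 2. Canonical variate analysis

For integers $f,p$ put $Y_t^+=(y_t',\dots,y_{t+f-1}')'$ and $Y_t^-=(y_{t-1}',\dots,y_{t-p}')'$. Define $E_t^+$ like $Y_t^+$, with $\varepsilon$ in place of $y$. Then

$$Y_t^+=\mathcal O_fx_t+\mathcal E_fE_t^+,$$

where $\mathcal O_f$ is the observability matrix and $\mathcal E_f$ is block lower triangular with identity diagonal. Let $\langle a_t,b_t\rangle$ be the average of $a_tb_t'$ over $\mathbb T=\{p+1,\dots,T-f+1\}$. The algorithm has three steps.

1. Compute $\hat\beta=\langle Y_t^+,Y_t^-\rangle\langle Y_t^-,Y_t^-\rangle^{-1}$. Truncate the singular value decomposition of $\langle Y_t^+,Y_t^+\rangle^{-1/2}\hat\beta\langle Y_t^-,Y_t^-\rangle^{1/2}$ at rank $n$ and undo the weights. Write the result as $\hat{\mathcal O}_f\hat{\mathcal K}_p$ and set $\hat x_t=\hat{\mathcal K}_pY_t^-$.
2. Set $\hat C=\langle y_t,\hat x_t\rangle\langle\hat x_t,\hat x_t\rangle^{-1}$ and $\hat\varepsilon_t=y_t-\hat C\hat x_t$.
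3. Set $\hat A=\langle\hat x_{t+1},\hat x_t\rangle\langle\hat x_t,\hat x_t\rangle^{-1}$ and $\hat B=\langle\hat x_{t+1},\hat\varepsilon_t\rangle\langle\hat\varepsilon_t,\hat\varepsilon_t\rangle^{-1}$.

Step 1 is the reduced rank regression described in the main text of Bauer (2025). It satisfies $\hat{\mathcal O}_f=\langle Y_t^+,\hat x_t\rangle\langle\hat x_t,\hat x_t\rangle^{-1}$. The appendix of that paper uses an unweighted left inverse of $\hat{\mathcal O}_f$ at one point; that variant is not treated here.

To fix the state basis, choose $f_0\ge n$ and a matrix $S$ with $S\mathcal O_{f_0}=I_n$. For $f\ge f_0$, pad $S$ with zero columns and impose $S\hat{\mathcal O}_f=I_n$. The impulse responses $K_j=CA^{j-1}B$ and their estimates do not depend on this choice.

Let $x_t(p)$ be the best linear predictor of $x_t$ from $Y_t^-$. Put $\delta_t=x_t-x_t(p)$ and $\Sigma_p=\mathbb E\delta_t\delta_t'$. The system $\theta_p$ results from steps 2 and 3 with $x_t(p)$ in place of $\hat x_t$ and expectations in place of averages.

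**Example 1.** The process $y_t=\varepsilon_t-\varepsilon_{t-1}$ has $\theta=(0,-I,I)$ and $\underline A=I$. Bauer (2025) computes $\Sigma_p=\mathbb E\varepsilon_t\varepsilon_t'/(p+1)$ and $B_p=B+I/(p+1)$.

## 3. Asymptotic properties of the estimates

**Assumption 1.** The process $(y_t)$ is the stationary solution of (1). The system is minimal, $A$ is stable, and all eigenvalues of $\underline A$ have modulus at most one. The noise is strictly stationary and ergodic. With $\mathcal F_t$ the sigma-field generated by $\varepsilon_t,\varepsilon_{t-1},\dots$, it satisfies

$$\mathbb E(\varepsilon_t|\mathcal F_{t-1})=0,\qquad \mathbb E(\varepsilon_t\varepsilon_t'|\mathcal F_{t-1})=\Omega>0,\qquad \mathbb E\|\varepsilon_t\|^4<\infty.$$

This includes the processes of Bauer (2025), as well as seasonal and repeated over-differencing. Call a sequence $(f,p)=(f(T),p(T))$ *admissible* if

$$f_0\le f\le p,\qquad p\to\infty,\qquad p(\log T)^3/T\to0.$$

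Put $P=\mathbb Ex_tx_t'$ and, for $k\ge n$,

$$G_k=\sum_{j=0}^{k-1}(\underline A^j)'C'\Omega^{-1}C\underline A^j,\qquad R_k=G_k^{-1}.$$

Let the columns of $N_-$ be a basis of the stable invariant subspace $\mathcal S$ of $\underline A$, and let $G_-=\lim_kN_-'G_kN_-$.

By observability, $(Cv)^*\Omega^{-1}(Cw)$ is an inner product on each eigenspace of $\underline A$. For each eigenvalue of modulus one, choose a Jordan basis whose eigenvectors are orthonormal in this inner product. Such a basis is obtained by applying Gram–Schmidt to the chains in order of decreasing length. Let $\mu(v)$ be the length of the chain with eigenvector $v$, and sum over all these chains to define

$$\Sigma_*=\sum_v\mu(v)^2\,vv^*.$$

**Lemma 1.** *Under Assumption 1, as $k\to\infty$,*

$$\Sigma_k=\Sigma_*/k+O(k^{-2}),\qquad R_k\to R_\infty=N_-G_-^{-1}N_-'.$$

*Moreover, for some $\rho<1$, $\|R_k(\underline A^j)'C'\|=O(\rho^j+1/k)$ uniformly in $k\ge n$ and $0\le j\le k$.*

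In the scalar case the constants $\mu^2$ are familiar from Toeplitz determinants with Fisher–Hartwig symbols (Böttcher and Silbermann, 1985).

Triples of matrices are identified with vectors. With $D_f=R_f(\underline A^{f-1})'C'\Omega^{-1}C\underline A^fR_f$, the two bias terms are

$$b=\big(0,\ \underline A\Sigma_*C'\Omega^{-1},\ 0\big),\qquad d_f=\big(-D_fP^{-1},\ (D_f-\underline AR_f)C'\Omega^{-1},\ 0\big).$$

To describe the random term, let $g_h=T^{-1}\sum_{t=h+1}^T\varepsilon_t\varepsilon_{t-h}'$ for $h\ge1$. If $v_t=\sum_iv_i\varepsilon_{t+i}$ involves only later innovations than $w_t=\sum_jw_j\varepsilon_{t+j}$, write

$$[v_t,w_t]=\sum_{i,j}v_ig_{i-j}w_j'.$$

This is a shift invariant version of $\langle v_t,w_t\rangle$. Define

$$\nu_t=R_f\sum_{j=0}^{f-1}(\underline A^j)'C'\Omega^{-1}\varepsilon_{t+j},\qquad \chi_t=S\mathcal E_fE_t^+,\qquad U=[\chi_t-\nu_t,x_t]P^{-1},$$

and

$$\begin{aligned}Z_{T,f}={}&\big([B\varepsilon_t+\nu_{t+1}-A\nu_t,x_t]P^{-1},\ [\nu_{t+1},\varepsilon_t]\Omega^{-1},\ [\varepsilon_t-C\nu_t,x_t]P^{-1}\big)\\&+(UA-AU,\ UB,\ -CU).\end{aligned}\tag{3}$$

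The second line is an infinitesimal change of state basis. Linear terms of this kind are known for stable $\underline A$ (Bauer and Ljung, 2002). Note that $Z_{T,f}$ does not depend on $p$. The definitions extend to $f=\infty$, with $D_\infty=0$.

**Theorem 1.** *Let Assumption 1 hold. On one event of probability one, for every admissible sequence, $\hat\theta$ is well defined for large $T$ and*

*(i)* $\ \|\hat\theta-\theta_p\|=O\big(\sqrt{\log T/T}+p/T\big)$,

*(ii)* $\ \theta_p=\theta+b/p+O(p^{-2})$,

*(iii)* $\ \displaystyle\hat\theta-\theta=Z_{T,f}+\frac bp+\frac{sp}T\,d_f+o\Big(\frac1p+\frac pT\Big)$.

All proofs are in the Appendix. Because the event does not depend on the sequence, $f$ and $p$ may be chosen from the data.

Part (i) removes the factor $p^{5/2}$ from (2) and gives consistency for almost linearly growing $p$. Part (ii) proves in general the orders of bias that Bauer (2025) found in examples.

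The factor $p^{5/2}$ stems mainly from bounding the inverse of the ill-conditioned matrix $\mathbb EY_t^-(Y_t^-)'$. However, CVA depends on $Y_t^-$ only through its span. That span differs from the span of $p$ lagged innovations in at most $n$ dimensions, whatever the zeros are. The remaining cost of many lags is the overfitting term $spd_f/T$, an analogue of the many-instrument bias (Bekker, 1994).

**Example 1 (continued).** Here $R_f=\Omega/f$ and $\Sigma_*=\Omega$. Thus $b=(0,I,0)$ and $d_f=(-f^{-2}I,\,(f^{-2}-f^{-1})I,\,0)$. For $s=f=1$, the leading bias is $-p/T$ in $\hat A$ and $1/p$ in $\hat B$.

The two biases balance at $p$ of order $\sqrt T$. Their known dependence on $p$ also permits a generalized jackknife in the sense of Schucany, Gray and Owen (1971). For a common $f\le p$, set

$$\tilde\theta=5\,\hat\theta(2p)-2\,\hat\theta(p)-2\,\hat\theta(4p),$$

where the argument is the lag length. Let $V_f=\lim_TT\operatorname{Var}(Z_{T,f})$.

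**Theorem 2.** *Let Assumption 1 hold, and let $(f,p)$ be admissible with $p/\sqrt T\to\kappa\in(0,\infty)$. Let $f$ be fixed or tend to infinity; in the latter case read $f=\infty$ in the limits. Then*

$$\sqrt T(\hat\theta-\theta)\xrightarrow{d}\mathcal N\big(b/\kappa+s\kappa\,d_f,\ V_f\big),\qquad \sqrt T(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,V_f).$$

The estimator $\tilde\theta$ uses no information about the presence, location or multiplicity of zeros. For fixed $f$, the variance $V_f$ is continuous in $(A,B,C,\Omega)$, so substituting estimates gives valid standard errors.

The rate in Theorem 1 is exact.

**Corollary 1.** *Let Assumption 1 hold, let $\underline A$ have an eigenvalue of modulus one, and let $f$ be fixed. Along every admissible sequence, $\|\hat\theta-\theta-Z_{T,f}\|$ is almost surely of exact order $1/p+p/T$. In particular, $\sqrt T(\hat\theta-\theta)$ is bounded in probability if and only if $p/\sqrt T$ is bounded away from zero and infinity.*

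To assess efficiency, consider the submodel in which $\underline A$ and $B$ may be changed only by matrices with columns in $\mathcal S$, while $C$ is free. This fixes the pair $(\underline A,B)$ on $\mathbb R^n/\mathcal S$, so the zeros on the unit circle are treated as known.

The tangent directions $\dot\theta=(\dot A,\dot B,\dot C)$ of the submodel are those for which $F=\dot A-B\dot C$ and $\dot B$ have columns in $\mathcal S$. The derivative of the one-step predictor is the stationary process

$$\pi_t=\dot Cx_t+C\xi_t,\qquad \xi_{t+1}=\underline A\xi_t+Fx_t+\dot B\varepsilon_t,\qquad \xi_t\in\mathcal S.$$

Fix a basis of these directions. Let $\mathcal I$ be the Gaussian information matrix, that is, the matrix of the quadratic form $\mathbb E\pi_t'\Omega^{-1}\pi_t$. Let $J_K$ be the Jacobian of $K=(K_1,\dots,K_k)$ in the submodel. With $\mathcal I^+$ the Moore–Penrose inverse, the information bound for $K$ is $J_K\mathcal I^+J_K'$.

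**Theorem 3.** *In the setting of Theorem 2 let $f\to\infty$. For each fixed $k$, the impulse responses $\tilde K$ of $\tilde\theta$ satisfy*

$$\sqrt T(\tilde K-K)\xrightarrow{d}\mathcal N(0,J_K\mathcal I^+J_K').$$

## 4. Illustration

The simulations in Bauer (2025) use $A=\operatorname{diag}(0.7,0.2)$, $B=\Omega=I_2$, $C=A-I_2$ and $f=p$. For this design the constants can be evaluated by hand. Since $\underline A=I_2$, we have $\Sigma_*=C^{-2}$, $R_\infty=0$, $b=(0,C^{-1},0)$ and $d_\infty=0$.

For admissible $f=p=o(\sqrt T)$, Theorem 1 gives

$$p(\hat K_1-K_1)\to I_2,\qquad p\big(\operatorname{tr}(\hat A-\hat B\hat C)-2\big)\to-2$$

in probability. This agrees with the increasing scaled mean squared error and the downward shift of the trace reported there.

For $p/\sqrt T\to\kappa$, the $(1,1)$ entry of $\sqrt T(\hat K_1-K_1)$ converges to $\mathcal N(1/\kappa,0.51)$. For $\tilde K_1$ the limit is $\mathcal N(0,0.51)$. The variance $0.51=1-0.7^2$ equals that of least squares in the undifferenced autoregression.

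## 5. Conclusions

Spectral zeros change the lag length that CVA needs, but they do not prevent $\sqrt T$ convergence. Truncation causes a bias of order $1/p$, and overfitting causes one of order $p/T$. Both are explicit and can be removed without locating the zeros.

The results take the system order as known. They do not cover $f>p$, or lag lengths between $T/(\log T)^3$ and the order $T$ at which the first regression ceases to exist.

## Appendix

Replacing $y_t$ by $\Omega^{-1/2}y_t$ and adjusting $B$, $C$ and $S$, we may assume $\Omega=I$. Matrix norms are spectral norms, except for the Frobenius norm $\|\cdot\|_F$.

### Proof of Lemma 1

Iterating $x_{t+1}=\underline Ax_t+By_t$ shows that $x_t-\underline A^kx_{t-k}$ is linear in $y_{t-1},\dots,y_{t-k}$. It also shows that these observations are an invertible linear transform of $C\underline A^jx_{t-k}+\varepsilon_{t-k+j}$, $0\le j<k$. Hence

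$$\Sigma_k=\underline A^k(P^{-1}+G_k)^{-1}(\underline A^k)'.$$

Scale each chain $v=v_0,\dots,v_{\mu-1}$ with eigenvalue $\lambda$ so that $(\underline A-\lambda I)v_i=\lambda v_{i-1}$. Let $N_k$ consist of $N_-$, followed by all columns $i!\,k^{-i-1/2}v_i$. Uniformly in $0\le j\le k$,

$$\underline A^jN_-=O(\rho^j),\qquad \underline A^j\,i!\,k^{-i-1/2}v_i=k^{-1/2}\lambda^j\big((j/k)^iv+O(1/k)\big).\tag{A.1}$$

Use Riemann sums for equal eigenvalues and summation by parts for distinct ones. This gives

$$N_k^*G_kN_k=\begin{pmatrix}G_-+O(\rho^k)&O(k^{-1/2})\\O(k^{-1/2})&\mathcal H+O(1/k)\end{pmatrix}.$$

Here $\mathcal H$ is block diagonal, with one Hilbert matrix $\mathcal H_\mu=(1/(i+i'+1))_{0\le i,i'<\mu}$ for each chain. The same form holds for $P^{-1}+G_k$, with $N_-'P^{-1}N_-$ added to $G_-$. In both cases the inverse is bounded, its off-diagonal blocks are $O(k^{-1/2})$, and its lower block is $\mathcal H^{-1}+O(1/k)$.

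Now (A.1) with $j=k$ yields

$$k\Sigma_k=\sum_v\big(\mathbf 1'\mathcal H_{\mu(v)}^{-1}\mathbf 1\big)vv^*+O(1/k).$$

The orthonormal Legendre polynomials on $[0,1]$ take the values $\sqrt{2i+1}$ at $1$. Thus $\mathbf 1'\mathcal H_\mu^{-1}\mathbf 1=\sum_{i<\mu}(2i+1)=\mu^2$.

Finally, $R_k=N_k(N_k^*G_kN_k)^{-1}N_k^*\to R_\infty$. The first block column of $N_k(N_k^*G_kN_k)^{-1}$ is $O(1)$, and the second is $O(k^{-1/2})$. Multiplying by $(C\underline A^jN_k)^*$ and using (A.1) gives the last claim. ∎

### A lemma on sample moments

Put

$$\ell=\log T,\quad Q_T=\sqrt{\ell/T},\quad m=\max(p,\lceil T^{1/3}\rceil),\quad \tau=\sqrt{m\ell/T},\quad r=T^{-1/2}+p/T,$$

and $\sigma=\tau^2+\ell^2T^{-1/2}+\tau p^{-1/2}$. Along admissible sequences,

$$\tau\ell\to0,\qquad \tau\sigma=o(r).\tag{A.2}$$

The symbol $\lesssim$ denotes an almost sure bound for large $T$. Its constant may depend on the system and the sample point, but not on $T,f,p$ or the processes involved.

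Let $\mathcal W$ be the class of vector processes

$$w_t=\alpha x_{t-p-1}+\sum_{|j|\le p+1}w_j\varepsilon_{t+j}.$$

Coefficients may be random, and they are held fixed when expectations are formed. Define

$$|w|_2=\|\mathbb Ew_tw_t'\|^{1/2},\qquad |w|_1=\|\alpha\|+\sum_j\|w_j\|,\qquad \Delta(v,w)=\langle v_t,w_t\rangle-\mathbb Ev_tw_t'.$$

The summands of $w_t$ are orthogonal, so $\|\alpha\|\lesssim|w|_2$ and $|w|_1\lesssim\sqrt p\,|w|_2$.

**Lemma 2.** *On one event of probability one, along all admissible sequences and uniformly in $v,w\in\mathcal W$, the following hold.*

*(a) $\|\Delta(v,w)\|\lesssim\tau|v|_2|w|_2$.*

*(b) $\|\Delta(v,w)\|\lesssim Q_T|v|_1|w|_1$. If $v$ involves only later innovations than $w$, then $\Delta(v,w)=[v_t,w_t]+o(r)|v|_1|w|_1$.*

*(c) $\|\Delta(v,w)\|\lesssim\ell^2T^{-1/2}|v|_1|w|_2$, for $w$ in any given nonrandom family of polynomially many processes of bounded dimension.*

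*(d) $\|\langle v_{t+1},w_{t+1}\rangle-\langle v_t,w_t\rangle\|\lesssim\ell r|v|_2|w|_2$.*

*(e) Uniformly over intervals $\mathcal J\subset[-p,p]$,*

$$\sum_{h\in\mathcal J}\Delta(v_t,\varepsilon_{t+h})\Delta(\varepsilon_{t+h},w_t)=\frac{s|\mathcal J|}T\,\mathbb Ev_tw_t'+o(r)|v|_1|w|_1.$$

*Proof.* All time indices lie in $[-2T,2T]$. On this range, Borel–Cantelli and the ergodic theorem give

$$\max_t(\|\varepsilon_t\|+\|x_t\|)=o(T^{1/4}),\qquad \sum_t\big(\|\varepsilon_t\|^4+\mathbb E(\|\varepsilon_t\|^4|\mathcal F_{t-1})\big)=O(T).$$

Expand $x_{t-p-1}$ in innovations and truncate at lag $3m$. The error is exponentially small in $m$. It therefore suffices to treat filters of $\varepsilon_{t+j}$ with $|j|\le3m$.

*Martingale bounds.* Let $M_k$ be a real martingale or martingale transform. Denote by $\mathsf V$ the sum of its conditional variances and by $\mathsf J$ its largest absolute increment. The inequality of Freedman (1975), applied to truncated increments, gives

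$$\Pr\big(\max_k|M_k|\ge a,\ \mathsf V\le v,\ \mathsf J\le c\big)\le2\min\Big\{e^{-a^2/(2v+2ac)},\ \Big(\frac{ev}{ac}\Big)^{a/c}\Big\}.\tag{A.3}$$

Take a union bound over dyadic $v,c\ge1$ and apply Borel–Cantelli. For any family of polynomially many martingales, this yields

$$\max_k|M_k|\lesssim\sqrt{\ell\,\mathsf V}+\ell(\mathsf J+1),\tag{A.4}$$

provided $\mathsf V$ and $\mathsf J$ are eventually bounded by a fixed power of $T$. This condition holds in every application below. Suprema over a frequency $\omega$ reduce to a grid of polynomial size.

In particular, uniformly over intervals $\mathcal J$,

$$\sum_{t\in\mathcal J}\|\varepsilon_t\|^2\lesssim|\mathcal J|+\ell\sqrt T,\qquad \sup_\omega\Big\|\sum_{t\in\mathcal J}\varepsilon_te^{it\omega}\Big\|^2\lesssim\ell|\mathcal J|+\ell^2\sqrt T.\tag{A.5}$$

By Parseval's identity, for all coefficient sequences $(a_h)$,

$$\sum_{u\in\mathbb Z}\Big|\sum_ha_h'\varepsilon_{u-h}1_{\{u-h\in\mathcal J\}}\Big|^2\lesssim\big(\ell|\mathcal J|+\ell^2\sqrt T\big)\sum_h\|a_h\|^2.\tag{A.6}$$

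*Part (d).* By (A.5), $\|w_t\|^2\lesssim\ell Tr|w|_2^2$. The two averages differ only in their end terms, which proves (d).

*Part (b).* Uniformly in $\mathcal J$ and $1\le h\le T$, we claim

$$\Big\|\sum_{u\in\mathcal J}\varepsilon_u\varepsilon_{u-h}'\Big\|\lesssim\sqrt{\ell|\mathcal J|}+o(\sqrt T).\tag{A.7}$$

Split the sum according to the predictable event $\|\varepsilon_{u-h}\|\le T^{1/8}$. On this event the increments are $O(T^{3/8})$, and (A.4) and (A.5) give the claim.

For the other part, $\mathsf V\le T^{-1/4}\sum\|\varepsilon_t\|^4\le T^{4/5}$ and $\mathsf J\le\epsilon\sqrt T$ eventually, for each $\epsilon>0$. The second bound in (A.3), with $a=30\epsilon\sqrt T$, is $O(T^{-6})$. There are $O(T^3)$ choices of $(\mathcal J,h)$, so (A.7) follows.

For lag zero, apply (A.3) along $T=2^k$ with $v=O(T)$, $c=\sqrt T$ and $a=\sqrt{\ell T}$. The resulting probabilities are summable in $k$. Hence

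$$\max_{\mathcal J}\Big\|\sum_{u\in\mathcal J}(\varepsilon_u\varepsilon_u'-I)\Big\|\lesssim\sqrt{\ell T}.\tag{A.8}$$

These two bounds give the first claim of (b). For $i>j$, the sums in $\Delta(\varepsilon_{t+i},\varepsilon_{t+j})$ and $g_{i-j}$ differ on at most two intervals of length $O(m)$. Also $|\mathbb T|/T=1+O(m/T)$. Thus (A.7) gives the second claim.

*Part (c).* By linearity, take $v_t$ to be a component of $\varepsilon_{t+i}$, and take $w$ scalar with $|w|_2=1$. The terms of $w$ with $j=i$ are covered by (A.8).

The terms with $j<i$, and those with $j>i$, each form a martingale when ordered by the later time index. In both cases the predictable factor is a convolution of the type in (A.6), so $\mathsf V\lesssim\ell T$. Each such factor is itself a sum of innovations whose nonrandom coefficients have square sum at most one. It is therefore $O(\ell T^{1/4})$ by (A.4). Hence $\mathsf J\lesssim\ell\sqrt T$, and (A.4) proves (c).

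*Part (a).* Let $\tilde\varepsilon_t=\varepsilon_t1_{\{1\le t\le T\}}$, $g_0=T^{-1}\sum_t\tilde\varepsilon_t\tilde\varepsilon_t'-I$ and $g_{-h}=g_h'$. For $|i|,|j|\le3m$, form the block matrices

$$\mathcal G=(g_{i-j}),\qquad \mathcal D=\big(\Delta(\varepsilon_{t+i},\varepsilon_{t+j})\big).$$

Then $T(I+\mathcal G)$ is the sum over all $t$ of the outer products of $(\tilde\varepsilon_{t+j})_{|j|\le3m}$. As in Xiao and Wu (2012), we bound this Toeplitz matrix through its symbol:

$$\|\mathcal G\|\le\|g_0\|+2\sup_\omega\Big\|\sum_{h=1}^{6m}g_he^{ih\omega}\Big\|.$$

After multiplication by $T$, the entries of the last sum are martingales with

$$\mathsf V\lesssim Tm(1+\|\mathcal G\|),\qquad \mathsf J\lesssim T^{1/4}(\ell m+\ell^2\sqrt T)^{1/2}.$$

So (A.4) gives $\|\mathcal G\|\lesssim\tau(1+\|\mathcal G\|)^{1/2}$, and hence $\|\mathcal G\|\lesssim\tau$.

The sums of outer products defining $T(I+\mathcal G)$ and $|\mathbb T|(I+\mathcal D)$ agree for $3m<t\le T-3m$. The other terms involve innovations in two intervals of length $O(m)$. By (A.6),

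$$\|\mathcal D-\mathcal G\|\lesssim\tau^2+\ell^2T^{-1/2}\lesssim\tau.\tag{A.9}$$

This proves (a).

*Part (e).* By (A.9) and (A.2), we may replace $\mathcal D$ by $\mathcal G$. By linearity it remains to prove, uniformly in $|i|,|j|\le3m$,

$$\sum_{h\in\mathcal J}g_{i-h}g_{h-j}=1_{\{i=j\}}\frac{s|\mathcal J|}TI+o(r).\tag{A.10}$$

Delete $h=i$, $h=j$ and $h=(i+j)/2$, at cost $O(Q_T^2)$. At most four intervals $\mathcal J'$ remain. On each of them the lags $|i-h|$ and $|j-h|$ are positive, run through consecutive integers, and coincide only if $i=j$.

Each entry of the sum over $\mathcal J'$ consists of $s$ terms

$$T^{-2}\Big(\sum_{u=1}^T\varepsilon_{u,a}\phi_u\Big)'\Big(\sum_{u=1}^T\varepsilon_{u,c}\bar\phi_u\Big),$$

where $\phi_u=(\tilde\varepsilon_{u-|i-h|,a'})_{h\in\mathcal J'}$, $\bar\phi_u=(\tilde\varepsilon_{u-|j-h|,c'})_{h\in\mathcal J'}$, and $a,a',c,c'$ index components. By (A.7) and (A.8),

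$$\sum_u\phi_u'\bar\phi_u=1_{\{i=j,\,a'=c'\}}T|\mathcal J'|+O\big(p(m+\sqrt{\ell T})\big).$$

Write $\Phi_u\varepsilon_u=\varepsilon_{u,a}\phi_u\pm\varepsilon_{u,c}\bar\phi_u$, $M_k=\sum_{u\le k}\Phi_u\varepsilon_u$ and $\bar p=Tr=p+\sqrt T$. By polarization, (A.10) follows from

$$\|M_T\|^2=\sum_u\|\Phi_u\|_F^2+o(T\bar p).\tag{A.11}$$

The matrices $\Phi_u$ are predictable. By (A.5) and (A.6), they satisfy $\|\Phi_u\|_F^2\lesssim\ell\bar p$ and $\|\sum_u\Phi_u\Phi_u'\|\lesssim\ell T$. We use the identity

$$\|M_k\|^2=\sum_{u\le k}\|\Phi_u\varepsilon_u\|^2+2\sum_{u\le k}M_{u-1}'\Phi_u\varepsilon_u.\tag{A.12}$$

First restart the martingale at the beginning of any interval of length at most $L$, where $L\ge T^{3/4}$. Let $M^*$ be its maximal norm on that interval. Then (A.12), (A.4) and (A.5) give

$$(M^*)^2\lesssim\ell\bar pL+M^*(\ell^2\bar pL)^{1/2},\qquad\text{so}\qquad (M^*)^2\lesssim\ell^2\bar pL.$$

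Next divide $[1,T]$ into blocks of length $\lceil T^{3/4}\rceil$. Split $M_{u-1}$ into its value at the start of the block and its increment within the block. The last martingale in (A.12) then satisfies

$$\mathsf V\lesssim T^{1/4}(\ell T)(\ell^2\bar pT)+T(\ell\bar p)(\ell^2\bar pT^{3/4})\lesssim\ell^3T^{7/4}\bar p^2,\qquad \mathsf J\lesssim\ell^{3/2}T^{3/4}\bar p.$$

By (A.4) it is $O(\ell^2T^{7/8}\bar p)$.

Finally, the martingale $\sum_u(\|\Phi_u\varepsilon_u\|^2-\|\Phi_u\|_F^2)$ has $\mathsf V\lesssim\ell^2\bar p^2T$ and $\mathsf J\lesssim\ell\bar p\sqrt T$. It is therefore $O(\ell^2\bar p\sqrt T)$. This proves (A.11). ∎

### Proof of Theorem 1

References (a)–(e) are to Lemma 2. Write $R=R_f$, $\tilde x_t=x_t(p)$, $\gamma=sp/T$, $\varphi=sf/T$ and $X=RP^{-1}$. A subscript $+$ denotes a lead of one period, and $O_2$ denotes a bound in $|\cdot|_2$. By Lemma 1, $|\nu|_1=O(1)$ and $|\delta|_2=O(p^{-1/2})$.

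**Step 1: the regression on the past.** Let $\mathcal P$ be the span of the components of $Y_t^-$, and let $z_t$ be an orthonormal basis of $\mathcal P$. By (a), $\langle z,z\rangle=I+O(\tau)$. Define the sample projection

$$(\Pi w)_t=\langle w,z\rangle\langle z,z\rangle^{-1}z_t.$$

If $w$ is orthogonal to $\mathcal P$, then

$$|\Pi w|_2\lesssim\tau|w|_2,\qquad \Pi w=\Delta(w,z)z+O_2(\tau^2|w|_2).$$

The space $\mathcal P$ has codimension $n$ in the span of $x_{t-p},\varepsilon_{t-1},\dots,\varepsilon_{t-p}$. Complete $z$ to an orthonormal basis $(z,\zeta)$ of this larger space. A second orthonormal basis consists of $\bar x_t=P^{-1/2}x_{t-p}$ and the $p$ innovations. Consequently,

$$\Delta(w,z)z_t+\Delta(w,\zeta)\zeta_t=\sum_{h=1}^p\Delta(w_t,\varepsilon_{t-h})\varepsilon_{t-h}+\Delta(w,\bar x)\bar x_t.$$

Apply (c) to $\zeta$ and $\bar x$. For $w\perp\mathcal P$ with $|w|_1=O(1)$, this gives

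$$(\Pi w)_t=\sum_{h=1}^p\Delta(w_t,\varepsilon_{t-h})\varepsilon_{t-h}+O_2(\sigma).\tag{A.13}$$

**Step 2: the singular value decomposition.** Let $\underline{\mathcal O}$ stack the matrices $C\underline A^j$, $0\le j<f$. Iterating $x_{t+1}=\underline Ax_t+By_t$ gives

$$\mathcal E_f^{-1}Y_t^+=\underline{\mathcal O}x_t+E_t^+,\qquad \nu_t=R\underline{\mathcal O}'E_t^+.$$

Let $\mathcal O_\perp$ be an orthonormal basis of the orthogonal complement of the range of $\underline{\mathcal O}$. Put $e_t=\mathcal O_\perp'E_t^+$, which is void if $fs=n$.

Up to the state basis, CVA is invariant under nonsingular transformations of $Y_t^+$. We may therefore replace $Y_t^+$ by $((x_t+\nu_t)',e_t')'$. Let $\hat\Gamma$ be the sample second moment of this vector, and let $\hat H$ be that of its image under $\Pi$. By (a) and Step 1,

$$\hat\Gamma=\begin{pmatrix}P+R+O(\tau)&\Delta(x+\nu,e)\\ *&I+O(\tau)\end{pmatrix},\qquad \hat H=\begin{pmatrix}P-\Sigma_p+O(\tau)&\Delta(\tilde x,e)+O(\tau^2)\\ *&O(\tau^2)\end{pmatrix}.$$

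The state estimate is $\hat W$ times the projected vector, where the rows of $\hat W$ span the dominant $n$-dimensional solution space of $\hat W\hat H=\Lambda\hat W\hat\Gamma$.

Since $R\le R_n$, the matrix $\hat\Gamma^{-1/2}\hat H\hat\Gamma^{-1/2}$ is within $O(\tau)$ of a block diagonal matrix whose upper block is uniformly positive definite and whose lower block is zero. By the perturbation bound for separated eigenspaces (Davis and Kahan, 1970), we can choose the state basis so that $\hat W=(I,\Xi)$ with $\Xi=O(\tau)$.

The first block of the eigenvalue equation gives $\Lambda=P(P+R)^{-1}+O(\tau+1/p)$. The second block then gives

$$\Xi=\Lambda^{-1}\Delta(\tilde x,e)-\Delta(x+\nu,e)+O(\tau^2)=\Delta(Xx-\nu,e)+O(\sigma).$$

We have $\mathcal O_\perp\mathcal O_\perp'=I-\underline{\mathcal O}R\underline{\mathcal O}'$. Apply (e) with $\mathcal J=[0,f-1]$, and apply (c) to the unit variance process $R^{1/2}\underline{\mathcal O}'E_t^+$. For $w$ involving only innovations before time $t$, with $|w|_1=O(1)$, we obtain

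$$\Xi\,\Delta(e,w)=\varphi X\,\mathbb Ex_tw_t'+o(r).\tag{A.14}$$

In the chosen basis,

$$\hat x=\tilde x+\eta,\qquad \eta=\Pi(\delta+\nu+\Xi e)=\Pi\nu+O_2(\sigma),\qquad |\eta|_2\lesssim\tau.$$

**Step 3: moments involving $\eta$.** Direct calculation gives

$$\mathbb E\nu\nu'=\mathbb E\chi\nu'=R,\qquad \mathbb E\varepsilon\nu'=CR,\qquad \mathbb E\nu_+\nu'=RG_{f-1}\underline AR=\underline AR-D_f.$$

Use $\langle w,\eta\rangle=\langle\Pi w,\eta\rangle$ together with (A.13), (a) and (e). Up to $o(r)$,

$$\langle\eta,\eta\rangle=\gamma R,\qquad \langle\chi,\eta\rangle=\gamma R,\qquad \langle\varepsilon,\eta\rangle=\gamma CR.\tag{A.15}$$

In the same way,

$$\langle\eta_+,\eta\rangle=\sum_{h=1}^{p-1}\Delta(\nu_t,\varepsilon_{t-h-1})\Delta(\varepsilon_{t-h},\nu_t)+o(r).$$

By (d), applied to the stacked innovations, the first factors may be replaced by $\Delta(\nu_{t+1},\varepsilon_{t-h})$ at cost $O(\tau\ell r)=o(r)$. Thus (e) gives

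$$\langle\eta_+,\eta\rangle=\gamma(\underline AR-D_f)+o(r).\tag{A.16}$$

Put $q=\min\{Q_T,\ell^2(pT)^{-1/2}\}$, and write $\doteq$ for equality up to $O(q)+o(r)$. Call a nonrandom $u\in\mathcal W$ of bounded dimension *small* if $|u|_2=O(p^{-1/2})$. Then $|u|_1=O(1)$. By (b) and (c), $\Delta(v,u)\doteq0$ whenever $|v|_1=O(1)$. Only boundedly many small processes are used for each pair $(f,p)$, so (c) applies.

Let $w^\circ$ be a fixed linear transform of $x_t$, $x_{t-1}$ or $y_{t-1}$, and let $w-w^\circ$ be small. Denote by $w^\parallel$ the population projection of $w$ on $\mathcal P$. By Lemma 1, both $w-w^\parallel$ and $w^\parallel-w^\circ$ are small. By (a),

$$\langle\eta,w-w^\parallel\rangle=O(\tau^2p^{-1/2})=o(r).$$

Moreover,

$$\langle\eta,w^\parallel\rangle=\Delta(\delta,w^\parallel)+\Delta(\nu,w^\parallel)+\Xi\,\Delta(e,w^\parallel).$$

The first term is $O(q)$. In the other two, $w^\parallel$ may be replaced by $w^\circ$. With (b) and (A.14), we conclude that

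$$\langle\eta,w\rangle\doteq[\nu_t,w_t^\circ]+\varphi X\,\mathbb Ex_t(w_t^\circ)'.\tag{A.17}$$

**Step 4: the system matrices.** Define $\mathbf M=(M_0,\dots,M_5)$ by

$$\mathbf M=\big(\langle y,y\rangle,\ \langle\hat x,\hat x\rangle,\ \langle y,\hat x\rangle,\ \langle\hat x_+,\hat x\rangle,\ \langle\hat x_+,y\rangle,\ \langle SY^+,\hat x\rangle\big).$$

Set

$$\bar C=M_2M_1^{-1},\quad \bar A=M_3M_1^{-1},\quad \bar B=(M_4-M_3\bar C')(M_0-\bar CM_2')^{-1},\quad L=M_5M_1^{-1}.$$

The normalized estimate is $\hat\theta=\Psi(\mathbf M)=(L\bar AL^{-1},L\bar B,\bar CL^{-1})$. The map $\Psi$ is invariant under changes of state basis.

Let $\mathbf M^{(p)}$ and $\mathbf M^{(\infty)}$ be the corresponding population moments of $\tilde x$ and $x$. Then $\Psi(\mathbf M^{(p)})=\theta_p$ and $\Psi(\mathbf M^{(\infty)})=\theta$, and $\Psi$ is smooth near $\mathbf M^{(\infty)}$. At that point the differentials are

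$$\begin{gathered}d\bar C=(dM_2-C\,dM_1)P^{-1},\qquad d\bar A=(dM_3-A\,dM_1)P^{-1},\qquad dL=(dM_5-dM_1)P^{-1},\\ d\bar B=dM_4-dM_3C'-AP\,d\bar C'-B\big(dM_0-dM_2C'-C\,dM_2'+C\,dM_1C'\big).\end{gathered}\tag{A.18}$$

We first prove (ii). By orthogonality, the components of $\mathbf M^{(p)}-\mathbf M^{(\infty)}$ with indices $0,1,2,4,5$ are $0$, $-\Sigma_p$, $-C\Sigma_p$, $0$ and $-\Sigma_p$. For index $3$,

$$\mathbb E\tilde x_+\tilde x'=A(P-\Sigma_p)-\mathbb E\big(x_{t+1}(p+1)-x_{t+1}(p)\big)\big(x_t(p)-x_t(p-1)\big)'.$$

The two factors have variances $\Sigma_p-\Sigma_{p+1}$ and $\Sigma_{p-1}-\Sigma_p$. Both are $O(p^{-2})$ by Lemma 1, and hence so is the last expectation. Substitution in (A.18) gives $\theta_p-\theta=(0,\underline A\Sigma_pC',0)+O(p^{-2})$, which proves (ii).

For the sampling error, use $\tilde x_+=Ax+B\varepsilon-\delta_+$ and $SY^+=x+\chi$. By (d), the moments $\langle\eta_+,\tilde x\rangle$ and $\langle\eta_+,y\rangle$ may be shifted back one period at cost $o(r)$. With $Y=[\nu,x]$, equations (A.15)–(A.17) give the following components of $\mathbf M-\mathbf M^{(p)}$:

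$$\begin{aligned}
dM_0&=\Delta(y,y),\\
dM_1&\doteq\Delta(x,x)+Y+Y'+\gamma R+\varphi(XP+PX'),\\
dM_2&\doteq\Delta(y,x)+CY'+\gamma CR+\varphi CPX',\\
dM_3&\doteq\Delta(x_+,x)+[\nu_+,x]+AY'+\gamma(AR-D_f)+\varphi(XAP+APX'),\\
dM_4&\doteq\Delta(x_+,y)+[\nu_+,y]+\varphi X\,\mathbb Ex_+y',\\
dM_5&\doteq\Delta(x+\chi,x)+Y'+\gamma R+\varphi PX'.
\end{aligned}$$

All of these are $O(Q_T+r)$. The error from linearizing $\Psi$ at $\mathbf M^{(\infty)}$ is therefore

$$O\big((Q_T+r)(Q_T+r+1/p)\big)=O(q)+o(r).$$

Now substitute in (A.18).

- The terms in $\varphi$ are the first order effect of the basis change $x\mapsto(I+\varphi X)x$, so they do not affect $\Psi$.
- The terms in $\gamma$ give $d\bar C=0$, $dL=0$, $d\bar A=-\gamma D_fP^{-1}$ and $d\bar B=\gamma(D_f-\underline AR)C'$.
- By (1) and (b), the remaining terms give the first line of (3) for $(d\bar A,d\bar B,d\bar C)$, and $dL=U$, up to $o(r)$.

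Hence

$$\hat\theta-\theta_p=Z_{T,f}+\gamma d_f+O(q)+o(r).$$

Since $Z_{T,f}=O(Q_T)$ and $d_f$ is bounded, (i) follows.

If $p\ge\ell^5$, then $q=o(T^{-1/2})$. Otherwise $q\le Q_T=o(1/p)$. Finally, $2T^{-1/2}\le1/p+p/T$. Together with (ii), this proves (iii). ∎

### Proof of Theorem 2 and Corollary 1

By conditional homoskedasticity, the entries of $\sqrt Tg_h$, $h\ge1$, are uncorrelated, with variances at most one that tend to one. Any finite number of them converge jointly to independent standard normal variables. This follows from the central limit theorem for square integrable stationary ergodic martingale differences (Billingsley, 1961).

Moreover,

$$T\,\mathbb E\|[v,w]\|^2=O\Big(\sum_i\|v_i\|^2\Big(\sum_j\|w_j\|\Big)^2\Big).$$

Truncating the filters therefore gives $\sqrt TZ_{T,f}\xrightarrow{d}\mathcal N(0,V_f)$ for fixed $f\le\infty$.

If $f\to\infty$, Lemma 1 shows that the coefficients of $\nu_t$ converge in square sum to those for $f=\infty$, and that $d_f\to d_\infty$. The same variance bound gives $\sqrt T(Z_{T,f}-Z_{T,\infty})\to0$ in mean square.

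The first claim of Theorem 2 now follows from Theorem 1(iii). For the second, $Z_{T,f}$ is common to the three estimates, and

$$5-2-2=1,\qquad \tfrac52-2-\tfrac24=0,\qquad 5\cdot2-2-2\cdot4=0.$$

For the corollary, note that $\underline A\Sigma_*C'=\sum_v\lambda\mu(v)^2v(Cv)^*\ne0$, since the eigenvectors are linearly independent and $Cv\ne0$. If $D_f$ were zero, then $(C\underline A^f)'C\underline A^f=0$, contradicting $C\underline A^fv=\lambda^fCv\ne0$.

Thus $d_f$ has a nonzero first component, while $b$ is nonzero with first component zero. The two vectors are linearly independent, so $\|b/p+spd_f/T\|$ is of exact order $1/p+p/T$. Theorem 1(iii) and the tightness of $\sqrt TZ_{T,f}$ complete the proof. ∎

### Proof of Theorem 3

Take $f=\infty$, and let $Z^\circ$ be the first line of (3). The second line does not affect impulse responses to first order.

For a tangent direction $\dot\theta$, define the score $s_T(\dot\theta)=\operatorname{tr}[\varepsilon_t,\pi_t]$. The vector $s_T$ of scores in the chosen basis satisfies $T\operatorname{Var}(s_T)\to\mathcal I$.

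Write $\underline AN_-=N_-\underline A_-$ and $\psi_t=\sum_{j\ge0}(C\underline A^jN_-)'\varepsilon_{t+j}$. Then

$$\nu_t=N_-G_-^{-1}\psi_t,\qquad \psi_t=N_-'C'\varepsilon_t+\underline A_-'\psi_{t+1}.$$

For $F=N_-F_0$ and $\dot B=N_-B_0$, shift invariance gives

$$s_T(\dot\theta)=\operatorname{tr}\big(\dot C'[\varepsilon,x]\big)+\operatorname{tr}\big(F_0'[\psi_+,x]\big)+\operatorname{tr}\big(B_0'[\psi_+,\varepsilon]\big).$$

Here $\dot C$, $F_0$ and $B_0$ are unrestricted, so every entry of the three brackets is a score. Since $Z^\circ$ is linear in these brackets, the linear term of $\tilde K-K$ equals $\Upsilon s_T$ for a fixed matrix $\Upsilon$.

Let $v^\pi$ denote the process obtained from $v$ by replacing each $\varepsilon_{t+i}$ with $\pi_{t+i}$. The orthogonality of the $g_h$ gives

$$T\,\mathbb E\big([v,w]\,s_T(\dot\theta)\big)\to\mathbb Ev_t^\pi w_t'.$$

The conditional expectation $\mathbb E(\pi_{t+j}|\mathcal F_{t-1})$ equals $C\underline A^j\xi_t$ plus a linear function of $x_t$. Also $R_\infty\sum_j(\underline A^j)'C'C\underline A^j$ acts as the identity on $\mathcal S$. Therefore

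$$\mathbb E(\nu_t^\pi|\mathcal F_{t-1})=\xi_t+\dot Xx_t$$

for some matrix $\dot X$ depending on $\dot\theta$. Inserting this and the recursion for $\xi_t$ into $Z^\circ$ yields

$$T\,\mathbb E\big(Z^\circ s_T(\dot\theta)\big)\to\big(\dot A+\dot XA-A\dot X,\ \dot B+\dot XB,\ \dot C-C\dot X\big).$$

This is $\dot\theta$ plus an infinitesimal change of basis, so $\Upsilon\mathcal I=J_K$. The asymptotic variance of $\tilde K$ is consequently

$$\Upsilon\mathcal I\Upsilon'=\Upsilon\mathcal I\,\mathcal I^+\mathcal I\Upsilon'=J_K\mathcal I^+J_K'.$$

Theorem 2 and the delta method finish the proof. ∎

## References

Bauer, D., 2005. Comparing the CCA subspace method to pseudo maximum likelihood methods in the case of no exogenous inputs. *Journal of Time Series Analysis* 26, 631–668.

Bauer, D., 2025. Using subspace algorithms for the estimation of linear state space models for over-differenced processes. arXiv:2502.09987.

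Bauer, D., Deistler, M., Scherrer, W., 1999. Consistency and asymptotic normality of some subspace algorithms for systems without observed inputs. *Automatica* 35, 1243–1254.

Bauer, D., Ljung, L., 2002. Some facts about the choice of the weighting matrices in Larimore type of subspace algorithms. *Automatica* 38, 763–773.

Bekker, P.A., 1994. Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62, 657–681.

Billingsley, P., 1961. The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society* 12, 788–792.

Böttcher, A., Silbermann, B., 1985. Toeplitz matrices and determinants with Fisher–Hartwig symbols. *Journal of Functional Analysis* 63, 178–214.

Davis, C., Kahan, W.M., 1970. The rotation of eigenvectors by a perturbation III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Davis, R.A., Song, L., 2011. Unit roots in moving averages beyond first order. *Annals of Statistics* 39, 3062–3091.

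Freedman, D.A., 1975. On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

He, J., Ziemann, I., Rojas, C.R., Qin, S.J., Hjalmarsson, H., 2025. Finite sample analysis of open-loop subspace identification methods. arXiv:2501.16639.

Larimore, W.E., 1983. System identification, reduced order filtering and modeling via canonical variate analysis. *Proceedings of the American Control Conference*, 445–451.

Poskitt, D.S., 2007. Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. *Annals of the Institute of Statistical Mathematics* 59, 697–725.

Pötscher, B.M., 1991. Noninvertibility and pseudo-maximum likelihood estimation of misspecified ARMA models. *Econometric Theory* 7, 435–449.

Schucany, W.R., Gray, H.L., Owen, D.B., 1971. On bias reduction in estimation. *Journal of the American Statistical Association* 66, 524–533.

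Tsiamis, A., Pappas, G.J., 2019. Finite sample analysis of stochastic system identification. arXiv:1903.09122.

Xiao, H., Wu, W.B., 2012. Covariance matrix estimation for stationary time series. *Annals of Statistics* 40, 466–493.
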